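# Cross-Validation and Refitting for the Logistic Group Lasso without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logistic Group Lasso is usually tuned by $K$-fold cross-validation and then fitted again on all observations. We prove an oracle inequality for this final fit. We assume bounded predictors, bounded group sizes, a fixed number of folds, and class probabilities bounded away from zero and one. No eigenvalue condition, sparsity or correct specification is needed. Up to logarithmic factors, the squared error of the fitted probabilities is at most the smallest excess log-likelihood risk of the fold fits on the grid, plus $1/n$ times the squared penalty norms of the fits involved. The result covers the ordinary logistic Lasso. It rests on an inequality which holds along the whole solution path: the optimism of a fit is controlled by its own prediction error and squared norm. For Gaussian responses such an inequality follows from a bound on the number of selected variables. We show that this bound is false for binary responses. Finally, under the same assumptions, we show that the selected set can be thinned so that a Ridge refit uses about as many groups as its error bound would suggest.

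*Keywords:* Binary response, Cross-validation, Degrees of freedom, Group variable selection, Oracle inequality, Two-stage estimation.

## 1 Introduction

For a binary response and $G$ groups of predictors, the logistic Group Lasso is a minimizer $\widehat\beta_\lambda$ of

$$
S_\lambda(\beta)=-\ell(\beta)+\lambda J(\beta),\qquad J(\beta)=\sum_{g=1}^G\sqrt{df_g}\,\|\beta_g\|_2 .
$$

Here $\ell$ is the log-likelihood and $df_g$ is the size of group $g$. The penalty is that of Yuan and Lin (2006), and groups of size one give the Lasso (Tibshirani, 1996). Meier, van de Geer and Bühlmann (2008) developed algorithms for this estimator and proved its consistency. They also proposed a Ridge refit on the selected groups, because fits tuned for prediction tend to contain many superfluous terms.

Their theorem concerns a deterministic penalty parameter and a well-conditioned design. Their data analysis chooses the parameter by held-out log-likelihood. This difference is common in the literature on the Lasso. The standard proofs need $\lambda$ to dominate the noise in every group (Bühlmann and van de Geer, 2011), and cross-validation does not enforce that.

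General theory for cross-validation does not close the gap. It controls the fits computed on the training folds (van der Vaart *et al.*, 2006), whereas the estimator that is reported is a new fit on the complete sample. Passing from one to the other requires some form of stability (Lecué and Mitchell, 2012).

For the linear Lasso, Chatterjee and Jafarov (2015) and Homrighausen and McDonald (2017) obtain consistency at slow rates. Chetverikov *et al.* (2021) obtain nearly optimal rates under sparsity and eigenvalue conditions. Their errors are Gaussian or, with weaker conclusions, smooth transformations of Gaussian variables. Miolane and Montanari (2021) treat Gaussian designs. For other losses, including the logistic one, Chetverikov and Sørensen (2021) use cross-validation as a preliminary step and select the final penalty by a bootstrap.

We show that the cross-validated logistic Group Lasso inherits the performance of the best grid point, however strongly the predictors are correlated. The price is a power of a logarithm and a remainder of order (squared norm)$/n$. To our knowledge, no such inequality was available without eigenvalue conditions, even for the ordinary logistic Lasso.

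The main step bounds the extent to which a solution fits the noise. In Gaussian regression, Stein's identity equates this quantity, on average, with the size of the selected model (Zou *et al.*, 2007; Tibshirani and Taylor, 2012). Bellec and Zhang (2021) and Chetverikov *et al.* (2021) use this to prove sparsity. For binary data the conclusion itself fails: a fit with parametric accuracy may contain $n/10$ groups. We resample a small fraction of the responses instead. This shows that every solution is close to a sparse point of its own face of the penalty ball, which is all that is needed.

The same argument gives a guarantee for a two-stage estimator. Earlier analyses of refitting, such as Belloni and Chernozhukov (2013), Chzhen *et al.* (2019) and Liu (2026), concern the linear model.

Section 2 contains the bound on the optimism, the oracle inequality and the counterexample. Section 3 treats the two-stage estimator, and Section 4 discusses limitations. The proofs are collected in the Appendix.

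## 2 Logistic Group Lasso with a Data-Driven Penalty

### 2.1 Model Setup

We observe $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{0,1\}$ and $x_i=(x_{i,1},\dots,x_{i,G})\in\mathbb R^p$. Given the predictors, the responses are independent with $\mathbb P(y_i=1)=\pi(x_i)$. The function $\pi$ need not follow a logistic model. Write

$$
\eta^*=\operatorname{logit}\pi,\qquad \eta_\beta(x)=\beta_0+\sum_gx_g^T\beta_g,\qquad p_\beta=\operatorname{expit}\eta_\beta .
$$

The intercept is not penalized. We make two assumptions.

**(B1)** $\epsilon\le\pi(x)\le1-\epsilon$ for all $x$, where $\epsilon>0$.

**(B2)** $\|x_g\|_2\le M$ and $df_g\le m$ for all $x$ and $g$, where $M\ge1$.

These correspond to (A1) and the balanced case of (A3) in Meier *et al.* (2008). Their eigenvalue condition (A2) is not used.

A *solution* is any minimizer of $S_\lambda$ for some $\lambda>0$. Solutions exist exactly when both classes are observed, and we do not require uniqueness. We measure the size of a parameter by

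$$
B(\beta)=1+|\beta_0|+J(\beta).
$$

Its in-sample errors are

$$
D(\beta)=\sum_{i=1}^n\{p_\beta(x_i)-\pi(x_i)\}^2,\qquad
\mathrm{KL}(\beta)=\sum_{i=1}^n\mathrm{kl}\{\pi(x_i),p_\beta(x_i)\},
$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence of Bernoulli distributions. These are sums, so $D=O(1)$ means parametric accuracy.

For an error probability $\alpha\in(0,1)$ put $L=\log(enp/\alpha)$. Constants $C$ depend only on $\epsilon$, $M$, $m$ and, where it occurs, the number of folds $K$.

### 2.2 Optimism along the Solution Path

Let $\xi_i=y_i-\pi(x_i)$ and

$$
W(\beta)=\sum_{i=1}^n\xi_i\{\eta_\beta(x_i)-\eta^*(x_i)\}.
$$

If $\ell^*$ is the log-likelihood of the true probabilities, then

$$
\ell(\beta)-\ell^*=W(\beta)-\mathrm{KL}(\beta). \tag{2.1}
$$

Thus $W(\widehat\beta)$ is the amount by which the training data flatter the fit. Its expectation is the covariance penalty of Efron (2004), up to normalization.

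**Theorem 2.1.** *Fix a design and assume (B1) and (B2). With probability at least $1-\alpha$, every solution $\widehat\beta$, for every $\lambda>0$, satisfies*

$$
|W(\widehat\beta)|\le C\{L^2D(\widehat\beta)+L^8B(\widehat\beta)^2\}. \tag{2.2}
$$

Hölder's inequality gives the familiar bound $|W(\beta)|\le CB(\beta)\sqrt{nL}$, which is responsible for slow rates. For an accurate fit of moderate norm, (2.2) is smaller by a factor close to $\sqrt n$. There is no lower bound on $\lambda$.

### 2.3 Cross-Validation

Now let the observations be i.i.d. For a new predictor $x$, define

$$
e(\beta)=\mathbb E_x\{p_\beta(x)-\pi(x)\}^2,\qquad
\mathcal E(\beta)=\mathbb E_x\,\mathrm{kl}\{\pi(x),p_\beta(x)\}.
$$

The second quantity is the excess log-likelihood risk. We always have $2e\le\mathcal E$, and the two are of the same order when the linear predictors are uniformly bounded.

Split the indices into $K\ge2$ fixed folds of equal size, and let $\Lambda\subset(0,\infty)$ be a deterministic finite grid. Let $\widehat\beta^{(k)}_\lambda$ be a solution computed without fold $k$, with parameter $(1-1/K)\lambda$. The penalty per observation is then the same as on the full sample. A fit is set to zero if its training set contains only one class.

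Let $\widehat\lambda$ minimize the total held-out negative log-likelihood over a nonempty set $\Lambda'\subseteq\Lambda$. Ordinary cross-validation has $\Lambda'=\Lambda$. We allow $\Lambda'$ to depend on the data, which covers rules for stopping the path early. The reported estimator is the full-sample solution $\widehat\beta_{\widehat\lambda}$.

In this subsection $L=\log(enp|\Lambda|/\alpha)$. Let $B_\lambda$ be the largest value of $B$ among the $K$ fold fits and the full-sample fit at $\lambda$. Our benchmark is

$$
R^*=\min_{\lambda\in\Lambda'}\frac1K\sum_{k=1}^K\left\{\mathcal E(\widehat\beta^{(k)}_\lambda)+\frac{L\,B(\widehat\beta^{(k)}_\lambda)^2}{n}\right\}.
$$

**Theorem 2.2.** *Assume (B1) and (B2). With probability at least $1-\alpha$,*

$$
e(\widehat\beta_{\widehat\lambda})+\frac{D(\widehat\beta_{\widehat\lambda})}n\le C\left(L^2R^*+\frac{L^8B_{\widehat\lambda}^2}{n}\right).
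$$

The norm $B_{\widehat\lambda}$ is observed. In a correctly specified model it can be replaced by the norm of the true parameter, once fits of very large norm are discarded.

**Corollary 2.1.** *Assume in addition that $\pi=p_{\beta^0}$, and take $\Lambda'=\{\lambda\in\Lambda:B_\lambda\le\lambda/L^{11}\}$. With probability at least $1-\alpha$, if $\Lambda'$ is nonempty, then*

$$
e(\widehat\beta_{\widehat\lambda})\le C\left(L^2R^*+\frac{L^8B(\beta^0)^2}{n}\right).
$$

**Remark 2.1.** The usual theoretical penalty is of order $\sqrt{nL}$, so at this penalty the restriction admits norms up to order $\sqrt n/L^{21/2}$. Suppose that $\beta^0$ has $N_0\ge1$ active groups, and that the second moment matrix of $(1,x)$ has smallest eigenvalue $\nu^2>0$. Then (B1) gives $B(\beta^0)^2\le CN_0/\nu^2$. Hence, for fixed $\nu$, if the fold fits at one admissible grid point have risk $O(N_0L/n)$ and squared norm $O(N_0)$, the cross-validated fit has error $O(N_0L^8/n)$. Any other bound for a fixed penalty transfers in the same way.

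### 2.4 Comparison with the Gaussian Case

Consider the linear Lasso with standard Gaussian errors and a design in general position. The expected optimism equals the expected number of selected variables. A union bound over submodels then shows that this number is at most of order $\log(ep)$ times one plus the expected total squared error. No such statement holds for binary responses.

**Proposition 2.1.** *For even $n$ there is a design with entries $\pm1$ and $n+1$ groups of size one, together with a logistic model with one active group and $\epsilon=1/4$, such that the following holds at $\lambda=\sqrt n$. Uniformly over the solutions, $D(\widehat\beta)=O_P(1)$ and $B(\widehat\beta)=O_P(1)$. With probability tending to one, every solution has at least $n/10$ active groups.*

The cause is ties: many columns receive exactly the same score from a discrete response.

## 3 A Thinned Group Lasso/Ridge Hybrid

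The hybrid of Meier *et al.* (2008) refits on all selected groups. By Proposition 2.1 there may be very many of them, even when the first stage is accurate. We therefore insert a step which removes most of them.

For a solution $\widehat\beta$, let $\widehat\eta\in\mathbb R^n$ be its vector of linear predictors. Let $F\subset\mathbb R^n$ consist of the vectors of linear predictors of all $\beta$ with

$$
\beta_0=\widehat\beta_0,\qquad \beta_g=c_g\widehat\beta_g\ \ (c_g\ge0),\qquad J(\beta)=J(\widehat\beta). \tag{3.1}
$$

This polytope contains $\widehat\eta$. It is the convex hull of the points which use a single active group. If no group is active, it is the single point $\widehat\eta$. The procedure has three steps.

1. Draw $z\sim N(0,I_n)$ independently of the data, and project $\widehat\eta+z$ onto $F$.
2. Write the projection as a convex combination, with positive weights, of affinely independent single-group points. Let $\widehat{\mathcal I}$ be the set of groups used, which is empty if no group is active.
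3. For some $\kappa\in[1/n,1]$, let $\widehat\beta^{\,\rm hyb}$ minimize $-\ell(\beta)+\kappa\sum_g\|\beta_g\|_2^2$, subject to $\beta_g=0$ for $g\notin\widehat{\mathcal I}$.

The first step is a convex quadratic program, and the second is linear algebra.

**Theorem 3.1.** *Fix a design and assume (B1) and (B2). With probability at least $1-\alpha$, for every solution $\widehat\beta$ and every $\kappa\in[1/n,1]$,*

$$
\mathbb E_z|\widehat{\mathcal I}|\le C\{L^3D(\widehat\beta)+L^9B(\widehat\beta)^2\},
$$

$$
\mathbb E_zD(\widehat\beta^{\,\rm hyb})\le \mathrm{KL}(\widehat\beta)+C\{L^4D(\widehat\beta)+L^{10}B(\widehat\beta)^2\}.
$$

In particular, the first stage may be tuned by cross-validation. In the example of Proposition 2.1, thinning reduces at least $n/10$ groups to a power of $\log n$.

**Remark 3.1.** Sampling groups by Maurey's method (Pisier, 1981) guarantees an additional error $D$ with about $nB^2/D$ groups. That number grows as the fit improves, whereas the bound in Theorem 3.1 shrinks.

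## 4 Discussion

For bounded predictors, bounded group sizes and non-degenerate class probabilities, correlation in the design does not invalidate the usual way of tuning the logistic Group Lasso. Correlation may limit the accuracy of the best fit on the grid. Choosing the penalty by cross-validation and fitting again then costs only logarithmic factors and the stated norm term.

The results have several limits. The powers of $L$ have not been optimized, and they exceed those known for Gaussian linear models under eigenvalue conditions. The constants depend on $K$, so leave-one-out cross-validation is not covered. Theorem 2.2 uses a fixed coding of the predictors, and does not treat a separate empirical orthonormalization in each fold. It is uninformative if the selected fits have norm of order $\sqrt n$. Finally, Theorem 3.1 concerns the thinned hybrid, and we make no claim about refitting on the entire selected set.

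## A Appendix

We write $\|\cdot\|$ for the Euclidean norm and identify functions with their vectors of values on the design. Put $\Delta_\beta=\eta_\beta-\eta^*$. We have $\|\beta\|_1\le B(\beta)$ and $\|\Delta_\beta\|_\infty\le CB(\beta)$. By (B1), pointwise,

$$
\min(|\Delta_\beta|,1)\le C|p_\beta-\pi|,\qquad |\Delta_\beta|\le CB(\beta)\,|p_\beta-\pi|. \tag{A.1}
$$

We intersect a bounded number of events of probability $1-\alpha$ without comment. Dividing $\alpha$ by a constant only changes $C$.

### A.1 Auxiliary Results

The first two lemmas are variants of known bounds for $\ell_1$-balls; compare Rudelson and Vershynin (2008) and Srebro *et al.* (2010). We prove the forms we need.

**Lemma A.1.** *Let $A$ have $n$ rows, at most $p+1$ columns and entries in $[-1,1]$, and let $\|f^*\|_\infty\le B$. Let $\varphi_i$ be locally Lipschitz with $\varphi_i(0)=0$. Let $\bar\varphi_i(t)$ be its Lipschitz constant between $0$ and $t$. Let $\zeta_i\in[-1,1]$ be independent and centered. For $r>0$, with probability at least $1-e^{-r}$,*

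$$
\Big|\sum_i\zeta_i\varphi_i(\Delta_i)\Big|\le CB(L^2+\sqrt r)\Big\{\sum_i\bar\varphi_i(\Delta_i)^2\Big\}^{1/2}
$$

*for all $\Delta=A\theta-f^*$ with $\|\theta\|_1\le B$.*

*Proof.* Put $u_j=2^{1-j}B$. The vector $A\theta$ is the mean of a random signed column of $BA$. An average of $k$ independent copies has expected sup-norm error at most $B\sqrt{2\log(2n)/k}$, and there are at most $(2p+2)^k$ such averages. Hence the vectors $\Delta$ have a sup-norm net of radius $u_j$ with at most $\exp(C4^jL^2)$ elements.

Soft-threshold the net point for $\Delta$ at level $u_j$, and call the result $\Delta^j$. Set $\Delta^0=0$. Each $\Delta^j_i$ lies between $0$ and $\Delta_i$, within $2u_j$ of $\Delta_i$. Write $N^2=\sum_i\bar\varphi_i(\Delta_i)^2$. The vector with entries $\varphi_i(\Delta^j_i)-\varphi_i(\Delta^{j-1}_i)$ then has norm at most $4u_jN$.

Apply Hoeffding's inequality to each pair of net points at levels $j-1$ and $j$, with total failure probability $2^{-j}e^{-r}$. Level $j$ contributes at most $Cu_jN(2^jL+\sqrt r)$. Sum up to $j^*=\lceil\log_2\sqrt n\rceil\le CL$. The remainder is at most $2u_{j^*}\sqrt n\,N\le4BN$. ∎

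**Lemma A.2.**

*(a) For an i.i.d. design, with probability at least $1-\alpha$, all $\beta$ satisfy*

$$
D(\beta)\le2n\,e(\beta)+CL^4B(\beta)^2,\qquad n\,e(\beta)\le2D(\beta)+CL^4B(\beta)^2 .
$$

*(b) Let $I$ contain each index independently with probability $\tau$, and let $P_I$ be the coordinate projection. For $A$ as in Lemma A.1, with probability at least $1/2$,*

$$
\tau\|A\theta\|^2\le2\|P_IA\theta\|^2+CL^4B^2\quad\text{whenever }\|\theta\|_1\le B .
$$

*The constant does not depend on $\tau$.*

*Proof.* Fix a bound $B$ on the norm. Let $\psi_i=\{p_\beta(x_i)-\pi(x_i)\}^2$ in (a), and $\psi_i=1_{\{i\in I\}}(A\theta)_i^2$ in (b). In both cases $\psi_i=\varphi_i(\Delta_i)$ with $\bar\varphi_i(\Delta_i)^2\le4\psi_i$. For independent random signs $\zeta_i$, put

$$
Y=\sup\sum_i(\zeta_i-1/3)\psi_i .
$$

Conditionally on the design or on $I$, Lemma A.1 gives $Y\le CB^2(L^4+r)$ with probability at least $1-e^{-r}$. So $\mathbb E\exp\{2Y/(CB^2)\}\le2e^{L^4}$ for a larger $C$.

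Write $\Psi=\sum_i\psi_i$. Introduce an independent copy of the sample, apply Jensen's inequality and symmetrize. This bounds the exponential moments of

$$
\sup\{\pm(\Psi-\mathbb E\Psi)-(\Psi+\mathbb E\Psi)/3\}
$$

by those of $2Y$. Therefore, with probability at least $1-e^{-r}$, uniformly,

$$
|\Psi-\mathbb E\Psi|\le(\Psi+\mathbb E\Psi)/3+CB^2(L^4+r).
$$

This proves (b). For (a), take a union bound over dyadic $B\le2\sqrt n$. The claim is trivial when $B(\beta)^2\ge n$. ∎

**Lemma A.3.** *Fix a design. With probability at least $1-\alpha$, for every $k$ and every $\beta$ with at most $k$ active groups and $B(\beta)\le4Mnp$,*

$$
|W(\beta)|\le C\{\sqrt{D(\beta)}+1\}\{\sqrt{(k+1)L}+L^2B(\beta)\}, \tag{A.2}
$$

$$
D(\beta)\le\ell^*-\ell(\beta)+C(k+1)L. \tag{A.3}
$$

*Proof.* Round the coefficients towards zero to multiples of $1/\{Mn(p+1)\}$. This changes each linear predictor by at most $1/n$. There are at most $\exp\{C(k+1)L\}$ rounded vectors with at most $k$ active groups.

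Split $\Delta_\beta$ into its truncation to $[-1,1]$ and a remainder. By (A.1) the truncation has norm at most $C\sqrt{D(\beta)}$. Hoeffding's inequality over the rounded vectors bounds its inner product with $\xi$ by $C\{\sqrt{D(\beta)}+1\}\sqrt{(k+1)L}$.

For the remainder, apply Lemma A.1 with $\varphi_i(t)=\operatorname{sign}(t)(|t|-1)_+$ and dyadic values of $B$. Here $\sum_i\bar\varphi_i^2$ counts the entries with $|\Delta_{\beta,i}|>1$, so it is at most $CD(\beta)$. This proves (A.2).

For fixed $\beta$, the expectation of $\exp[\{\ell(\beta)-\ell^*\}/2]$ is a product of Hellinger affinities. The affinity of two Bernoulli distributions with parameters $a,b$ is at most $\exp\{-(a-b)^2/2\}$. So the product is at most $\exp\{-D(\beta)/2\}$. Markov's inequality over the rounded vectors gives (A.3). ∎

The next lemma finds a low-dimensional face near a given point of a polytope. It uses the fact that the divergence of the projection onto a polytope is, almost everywhere, the dimension of the face containing the projected point in its relative interior (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). Rothvoss (2017) uses Gaussian projections in a similar spirit in discrepancy theory.

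**Lemma A.4.** *Let $P\subset\mathbb R^n$ be a polytope containing $0$. Let $a\in\mathbb R^n$, $s,\rho>0$ and $z\sim N(0,I_n)$. Put*

$$
h(w)=\max\{\langle w,u\rangle:u\in P,\ \|u\|\le\rho\},\qquad H=\mathbb Eh(a+2z)+2\rho .
$$

*Let $u$ be the projection of $s(a+z)$ onto $P$, and let $d$ be the dimension of the smallest face containing $u$. Then*

$$
\mathbb E\left(\frac{\|u\|^2}{2s}+sd\right)\le H+\frac{sH^2}{2\rho^2}.
$$

*Proof.* Let $\Phi(w)=\max_{v\in P}\{\langle w,v\rangle-\|v\|^2/(2s)\}$. At $w=a+z$ the maximizer is $u$. Since $0\in P$, we have $\langle a+z,u\rangle\ge\|u\|^2/s$. Hence

$$
\Phi(a+2z)\ge\|u\|^2/(2s)+\langle z,u\rangle .
$$

Stein's identity gives $\mathbb E\langle z,u\rangle=s\,\mathbb Ed$.

For $v\in P$ with $\|v\|>\rho$, convexity gives $\langle w,v\rangle\le h(w)\|v\|/\rho$. Thus $\Phi\le h+sh^2/(2\rho^2)$. Finally, $h$ is $\rho$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb Eh(a+2z)^2\le H^2$. ∎

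We also need to compare binary and Gaussian noise. Let $\xi''$ be a copy of $\xi$, and put $\omega=\epsilon/\sqrt{2L}$. For every convex $\rho$-Lipschitz function $h$,

$$
\mathbb Eh(\omega z)\le\mathbb Eh(\xi'')+\omega\rho . \tag{A.4}
$$

To see this, truncate each $\omega z_i$ to $[-\epsilon,\epsilon]$. The expected Euclidean change is at most $\omega(ne^{-L})^{1/2}\le\omega$. The truncated variable is centered and lies between the two values of $\xi''_i$, so it is smaller than $\xi''_i$ in the convex order. Replace the coordinates one at a time.

### A.2 Proof of Theorem 2.1

For a solution $\widehat\beta$, abbreviate $D=D(\widehat\beta)$, $B=B(\widehat\beta)$, $W=W(\widehat\beta)$ and $\widehat p=p_{\widehat\beta}$. Since $|W|\le CnB$, we may assume $B\le n$.

Let $T=F-\widehat\eta$, with $F$ defined by (3.1). This polytope contains $0$. The optimality conditions give

$$
\langle y-\widehat p,X_g\widehat\beta_g\rangle=\lambda\sqrt{df_g}\,\|\widehat\beta_g\|,
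$$

where $X_g$ is the design matrix of group $g$. The penalty is constant in (3.1), so $\langle y-\widehat p,v\rangle=0$ for $v\in T$. Regard $\ell$ as a function of the linear predictor. Its curvature is at most $1/4$, and hence

$$
|\langle\xi,v\rangle|\le\sqrt D\,\|v\|,\qquad \ell(\widehat\eta+v)\ge\ell(\widehat\eta)-\|v\|^2/8\qquad(v\in T). \tag{A.5}
$$

Fix $\tau\in(0,1]$. Let $I$ be as in Lemma A.2(b), and let $\xi''$ be a copy of $\xi$, with $\xi,\xi'',I$ independent. Then

$$
\xi'=\xi+P_I(\xi''-\xi)
$$

has the same distribution as $\xi$. Write $\mathbb E'$ for expectation given $\xi$.

Resampling lowers the likelihood ratio of $\widehat\beta$ by $\tau W$ on average, on the log scale. The next lemma says that moving within $T$ cannot gain much more than this.

**Lemma A.5.** *For each fixed $\tau$, the following holds with probability at least $1-\alpha$. For every solution with $B\le n$ and every $\rho>0$ with $\rho^2\ge D+LB^2$,*

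$$
\mathbb E'\max_{v\in T,\ \|v\|\le\rho}\langle\xi'-\xi,v\rangle\le\tau|W|+C\rho^2 .
$$

*The constant does not depend on $\tau$.*

*Proof.* We use the concentration of localized maxima, as in Chatterjee (2014). Define

$$
V_{b,R}(\xi)=\sup\{\langle\xi,\Delta_\beta\rangle-\mathrm{KL}(\beta):J(\beta)\le b,\ \|\Delta_\beta\|\le R\}.
$$

Let $R_{\max}=Cn^{3/2}$ be an upper bound for $\|\Delta_\beta\|$ on $\{B(\beta)\le n\}$. Let $b$ range over the multiples of $1/n$ in $[0,n]$, and $R$ over the powers of two in $[1,2R_{\max}]$. Omit pairs whose constraint set is empty.

Each $V_{b,R}$ is convex and $R$-Lipschitz. Talagrand's inequality for convex Lipschitz functions of independent variables in $[-1,1]$ (Boucheron *et al.*, 2013, Chapter 7) gives

$$
\mathbb E\exp\{(V_{b,R}-\mathbb EV_{b,R})^2/(CR^2)\}\le2 .
$$

By Jensen's inequality the same bound holds with $\mathbb E'V_{b,R}(\xi')$ in place of $V_{b,R}(\xi)$. Thus, with probability at least $1-\alpha$, for all pairs,

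$$
\mathbb E'V_{b,R}(\xi')\le V_{b,R}(\xi)+CR\sqrt L . \tag{A.6}
$$

Given $\widehat\beta$ and $\rho$, choose $b=\lceil nJ(\widehat\beta)\rceil/n$. Choose the smallest available $R\ge\min(\|\Delta_{\widehat\beta}\|+\rho,R_{\max})$. By (A.1),

$$
R\sqrt L\le C(B\sqrt D+\rho)\sqrt L\le C\rho^2 .
$$

Optimality of $\widehat\beta$ gives

$$
V_{b,R}(\xi)\le\ell(\widehat\beta)-\ell^*+\lambda\{b-J(\widehat\beta)\}\le\ell(\widehat\beta)-\ell^*+M .
$$

Here we used that $\lambda\le nM$ if some group is active, and that $b=0$ otherwise.

For $v\in T$ with $\|v\|\le\rho$, the point $\widehat\eta+v$ is feasible for $V_{b,R}$. So (2.1) and (A.5) give

$$
V_{b,R}(\xi')\ge\ell(\widehat\beta)-\ell^*-\rho^2/8+\langle\xi'-\xi,\Delta_{\widehat\beta}\rangle+\langle\xi'-\xi,v\rangle .
$$

Maximize over $v$, use $\mathbb E'\langle\xi'-\xi,\Delta_{\widehat\beta}\rangle=-\tau W$, and apply (A.6). ∎

We now prove the theorem. The deterministic value of $\tau$ will be chosen at the end, and no constant depends on it. Work on the events of Lemmas A.3 and A.5, and fix a solution.

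*Step 1: a good set of resampled indices.* We have $T\subseteq\{A\theta:\|\theta\|_1\le2MB\}$, where $A$ has the columns $X_g\widehat\beta_g/(M\sqrt{df_g}\|\widehat\beta_g\|)$ for the active groups. By Lemma A.2(b), with probability at least $1/2$ over $I$,

$$
\tau\|v\|^2\le2\|P_Iv\|^2+C_1L^4B^2\qquad(v\in T), \tag{A.7}
$$

where we take $C_1\ge1$. Put

$$
\rho^2=\tau|W|+D+2C_1L^4B^2/\tau,\qquad \rho_I=\sqrt\tau\,\rho/2 .
$$

Under (A.7), $\|P_Iv\|\le\rho_I$ implies $\|v\|\le\rho$. The maximum in Lemma A.5 is nonnegative, and its expectation is at most $C\rho^2$. Hence there is a set $I$ which satisfies (A.7) and

$$
\mathbb E_{\xi''}\,h(\xi''-\xi)\le C\rho^2,\qquad h(w)=\max\{\langle w,u\rangle:u\in P_IT,\ \|u\|\le\rho_I\}.
$$

Fix this set.

*Step 2: a sparse point near the solution.* Apply (A.4) to $h(\cdot-\xi)$. With $a=-2\xi/\omega$, positive homogeneity gives

$$
H:=\mathbb Eh(a+2z)+2\rho_I\le C\rho^2/\omega+4\rho_I\le C\sqrt L\,\rho^2 .
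$$

Apply Lemma A.4 to $P_IT$, with radius $\rho_I$ and $s=\rho_I^2/H$. Its right-hand side equals $3H/2$. So some $u\in P_IT$ has $\|u\|^2\le3\rho_I^2$ and lies on a face of dimension at most

$$
3H^2/(2\rho_I^2)\le CL\rho^2/\tau .
$$

By Carathéodory's theorem, $u$ is a convex combination of at most $CL\rho^2/\tau$ vertices of $P_IT$. Each of these is the image of a vertex of $T$. Take the same combination $v$ in $T$. Then (A.7) gives $\|v\|^2\le2\rho^2$. Moreover, $\widehat\eta+v$ is the linear predictor of a parameter $\widetilde\beta$ with $k$ active groups, where

$$
k+1\le CL\rho^2/\tau,\qquad B(\widetilde\beta)=B,\qquad D(\widetilde\beta)\le2D+\|v\|^2/8\le3\rho^2 .
$$

*Step 3: solving for the optimism.* We have $W=W(\widetilde\beta)-\langle\xi,v\rangle$ and $L^2B\le\rho$. By (A.2) and (A.5),

$$
|W|\le C_2\frac{L\rho^2}{\sqrt\tau}
=C_2L\sqrt\tau\,|W|+\frac{C_2L}{\sqrt\tau}\left(D+\frac{2C_1L^4B^2}\tau\right),
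$$

with $C_2\ge1$. Choosing $\tau=(2C_2L)^{-2}$ proves (2.2). ∎

### A.3 Proof of Theorem 2.2

Since $R^*\ge L/n$, the claim is trivial if $n\le CL$. Otherwise we may work on the event that the proportion of ones lies in $[\epsilon/2,1-\epsilon/2]$, in each training set and in the full sample.

Let $Z_k(\lambda)$ be the negative log-likelihood of $\widehat\beta^{(k)}_\lambda$ on fold $k$, minus that of the true probabilities. Put $Z(\lambda)=\sum_kZ_k(\lambda)$. Then $\widehat\lambda$ minimizes $Z$ on $\Lambda'$.

*Step 1: the fold fits.* Condition on the training set. The affinity bound used for (A.3) gives

$$
\mathbb E\exp\{-Z_k(\lambda)/2\}\le\exp\{-n\,e(\widehat\beta^{(k)}_\lambda)/(2K)\},
$$

because the affinity at $x$ is at most $1-\{p_\beta(x)-\pi(x)\}^2/2$.

The summands of $Z_k(\lambda)$ have mean $\mathcal E$ and are bounded by $|\Delta|\le CB$, all quantities being evaluated at $\widehat\beta^{(k)}_\lambda$. By (A.1) their variance is at most $CB^2\mathcal E$. Apply Markov's inequality for the lower bound and Bernstein's inequality for the upper bound. With probability at least $1-\alpha$, for all $k$ and all $\lambda\in\Lambda$,

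$$
\frac nK\,e(\widehat\beta^{(k)}_\lambda)-CL\le Z_k(\lambda)\le\frac{2n}K\,\mathcal E(\widehat\beta^{(k)}_\lambda)+CL\,B(\widehat\beta^{(k)}_\lambda)^2 .
$$

From now on all fits are at $\widehat\lambda$. Write $\widehat B=B_{\widehat\lambda}$ and $Z=Z(\widehat\lambda)$. The last display gives $Z\le CnR^*$ and $e(\widehat\beta^{(k)})\le CR^*$. By Lemma A.2(a), with $D$ summed over all $n$ observations,

$$
D(\widehat\beta^{(k)})\le C(nR^*+L^4\widehat B^2). \tag{A.8}
$$

Let $W_k$ be the optimism of $\widehat\beta^{(k)}$ on its own training set. Theorem 2.1, applied conditionally on the design, gives

$$
|W_k|\le C(L^2nR^*+L^8\widehat B^2). \tag{A.9}
$$

*Step 2: the full-sample fit.* Let $S$ be the full criterion and $S^{(k)}$ the criterion without fold $k$. Since $\sum_kS^{(k)}=(K-1)S$,

$$
(K-1)S(\widehat\beta)\ge\sum_kS^{(k)}(\widehat\beta^{(k)}).
$$

Let $t_k$ and $v_k$ be the negative log-likelihoods of $\widehat\beta^{(k)}$ on its training set and on fold $k$. Then

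$$
S(\widehat\beta^{(k)})=\frac K{K-1}S^{(k)}(\widehat\beta^{(k)})+v_k-\frac{t_k}{K-1}.
$$

Summing over $k$ gives

$$
\sum_k\{S(\widehat\beta^{(k)})-S(\widehat\beta)\}\le\sum_k\left(v_k-\frac{t_k}{K-1}\right)\le Z+\frac1{K-1}\sum_kW_k . \tag{A.10}
$$

For the last inequality, subtract the losses of the true probabilities, which cancel in the sum. Then use (2.1) on each training set.

The optimality conditions for $\widehat\beta$ and Pinsker's inequality give, for every $\beta$,

$$
S(\beta)-S(\widehat\beta)\ge\sum_i\mathrm{kl}\{p_{\widehat\beta}(x_i),p_\beta(x_i)\}\ge2\|p_{\widehat\beta}-p_\beta\|^2 .
$$

Together with (A.8)–(A.10) and the triangle inequality, this yields

$$
D(\widehat\beta)\le C(L^2nR^*+L^8\widehat B^2). \tag{A.11}
$$

Lemma A.2(a) gives the same bound for $n\,e(\widehat\beta)$. ∎

### A.4 Proof of Corollary 2.1

Add the event of Theorem 2.1 for the full sample. By (A.9) and (A.11), each of the $K+1$ fits at $\widehat\lambda$ has optimism at most $C(L^4nR^*+L^{10}\widehat B^2)$.

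Each fit has penalty parameter at least $\widehat\lambda/2$. Compare its criterion with that of $\beta^0$ and use (2.1). This shows that its penalty $J$ exceeds $J(\beta^0)$ by at most $2/\widehat\lambda$ times the absolute value of its optimism.

The fitted probabilities of each fit average to the proportion of ones in its training set. Hence its intercept is at most $MJ+C$ in absolute value. Therefore

$$
\widehat B\le CB(\beta^0)+C(L^4nR^*+L^{10}\widehat B^2)/\widehat\lambda .
$$

Multiply by $\widehat B$ and use $\widehat B\le\widehat\lambda/L^{11}$:

$$
\widehat B^2\le CB(\beta^0)\widehat B+CL^{-7}nR^*+C\widehat B^2/L .
$$

If $L$ exceeds a constant, this gives $\widehat B^2\le C\{B(\beta^0)^2+L^{-7}nR^*\}$, and Theorem 2.2 completes the proof. Otherwise $n\le e^L$ is bounded and the claim is trivial. ∎

### A.5 Proof of Proposition 2.1

Let $u\in\{\pm1\}^n$ have equally many entries of each sign. Take the columns $u$ and $u-2u_l\mathbf e_l$, $l=1,\dots,n$, where $\mathbf e_l$ is the $l$th unit vector. Let $\eta^*=u\log3$.

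Divide the observations into four cells according to $(u_i,y_i)$. With probability tending to one, each cell has at least $n/10$ elements and $\langle u,y\rangle>\lambda$. The second property shows that the fit with only an intercept is not a solution.

For a solution, put $r=y-\widehat p$ and $Q=\langle u,r\rangle$. The column $u$ has score $Q$, and column $l$ has score $Q-2u_lr_l$. All scores lie within $2$ of $Q$. For $\lambda>2$, the active coefficients therefore have a common sign. The column $u$ is inactive: $u_lr_l$ takes both signs, so some other column has a larger absolute score.

Let $\theta_l$ be the coefficient of column $l$, and put $b=\sum_l\theta_l$. Then $J(\widehat\beta)=|b|$ and

$$
\widehat\eta_i=\widehat\beta_0+u_i(b-2\theta_i).
$$

Within a cell, the score of column $l$ is one and the same strictly decreasing function of $\theta_l$. It must also belong to the subdifferential of $\lambda|\cdot|$ at $\theta_l$, which is nondecreasing. So $\theta_l$ is constant on each cell, and at least one whole cell is active.

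Since $\lambda|b|\le n\log2$, we get $|\theta_l|\le10/\sqrt n$. Thus $\widehat p$ varies by $O(n^{-1/2})$ on each of the sets $\{u_i=1\}$ and $\{u_i=-1\}$. Also $\sum_ir_i=0$ and $|Q|\le\sqrt n$. So on each of these sets the means of $\widehat p$ and $y$ differ by at most $n^{-1/2}$.

It follows that $\|\widehat p-\pi\|_\infty=O_P(n^{-1/2})$. Hence $D=O_P(1)$ and $\widehat\beta_0\pm b=O_P(1)$. ∎

### A.6 Proof of Theorem 3.1

If $B>n$, the claims follow from $|\widehat{\mathcal I}|\le n+1$ and $D(\widehat\beta^{\,\rm hyb})\le n$. Otherwise work on the events of Theorem 2.1, Lemma A.3 and Lemma A.5 with $\tau=1$. Put

$$
\rho^2=L^2D+L^8B^2,\qquad h(w)=\max\{\langle w,v\rangle:v\in T,\ \|v\|\le\rho\}.
$$

Theorem 2.1 gives $|W|\le C\rho^2$. By Lemma A.5 and (A.5),

$$
\mathbb E_{\xi''}h(\xi'')\le\mathbb E_{\xi''}h(\xi''-\xi)+h(\xi)\le C\rho^2 .
$$

By (A.4), $\mathbb Eh(2z)\le C\sqrt L\rho^2$. Let $v$ be the projection of $z$ onto $T$, and let $d$ be the dimension of the smallest face containing it. Lemma A.4 with $a=0$ and $s=1$ gives

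$$
\mathbb E_z(\|v\|^2+d)\le CL\rho^2 .
$$

The points used in the second step of the procedure are affinely independent and lie in the corresponding face of $F$. So $|\widehat{\mathcal I}|\le d+1$, which proves the first claim.

The point $\widehat\eta+v$ has a parameter $\widetilde\beta$ supported on $\widehat{\mathcal I}$, with $\sum_g\|\widetilde\beta_g\|^2\le B^2$. By optimality of the refit and (A.5),

$$
\ell(\widehat\beta^{\,\rm hyb})\ge\ell(\widehat\beta)-\|v\|^2/8-B^2 .
$$

Comparison with the zero vector gives $\sum_g\|\widehat\beta_g^{\,\rm hyb}\|^2\le n^2$, so $J(\widehat\beta^{\,\rm hyb})\le n\sqrt p$. Both classes are observed, so the score equation for the intercept bounds it by $Mn\sqrt p+\log n$ in absolute value. Hence $B(\widehat\beta^{\,\rm hyb})\le4Mnp$, and (A.3) applies. Together with (2.1), it gives

$$
D(\widehat\beta^{\,\rm hyb})\le\mathrm{KL}(\widehat\beta)+|W|+\|v\|^2/8+B^2+C(d+2)L .
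$$

Taking the expectation over $z$ proves the second claim. ∎
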